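# Near-Optimal Fee Markets for Parallel Execution with Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When transactions execute in parallel, the load that one of them imposes depends on all the others, yet its user wants to know the fee in advance. Acilan, Constantinescu, Heimbach and Wattenhofer proved that gas quoted in advance cannot track the makespan of a block. We ask whether such gas can still allocate the machine well.

It can, if included transactions may be deferred and reordered. Consider $n$ threads and transactions that lock at most $k$ storage keys, last at most one block interval, and have values per unit of time in a bounded range. We introduce the *Backlog* gas computation mechanism, which posts its gas before each block. On every demand sequence, the resulting market obtains a $1-\varepsilon$ fraction of the welfare of a clairvoyant scheduler with a given delay $D$. Its own delay is larger, but depends on neither the number of storage keys nor the time horizon.

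We also determine how much delay parallelism requires when each offer must be accepted or declined in the block in which it is made. Fix $n$ and $D\ge n$, and let $k$ grow. Guaranteeing the welfare of $j$ of the $n$ threads takes delay $\binom{jk}{k}^{1+o(1)}$, for $2\le j\le n$. The lower bound holds for every online mechanism, even one that knows the values and optimizes over conflicts. Posted gas thus attains the optimal trade-off. In contrast, for large $k$, weighted area gas with cheapest-first inclusion guarantees essentially one thread, whatever its weights and its delay.

**Keywords:** blockchain, transaction fee mechanism, parallel execution, posted prices

## 1 Introduction

A blockchain that executes on several threads benefits from them only if the transactions it accepts can run side by side. Two transactions that lock the same storage key cannot. The fee market decides which transactions are accepted, and so it decides how much of the hardware is put to use.

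Acilan et al. [1] split such a market into two parts. A *gas computation mechanism* (GCM) measures the load of a transaction, and a *transaction fee mechanism* (TFM) sells the gas. Their central practical requirement is *Easy Gas Estimation*: the gas of a transaction must not depend on the rest of its block. They prove that no such GCM makes the gas of every block equal its makespan. They therefore present a choice between predictable gas, for which they recommend the *Weighted Area* GCM, and block-level gas that reflects execution more accurately.

This leaves open how much welfare predictability costs. Results for multidimensional fees suggest that the cost is high. With $m$ resources and a greedy block builder, multidimensional EIP-1559 may obtain only an $O(1/m)$ fraction of the optimum [8]. In parallel execution, every storage key is a resource, and there is no useful bound on $m$.

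We show that the limiting factor is how long an accepted transaction may wait for compatible partners. Once this delay is accounted for, predictable gas does asymptotically as well as any online mechanism.

**Our Contributions.** Transactions lock at most $k$ keys, last at most one block interval, and have values per unit of time in $[1,H]$. The benchmark is a clairvoyant scheduler with $n$ threads and delay $D$.

- We introduce the *Backlog* GCM. For fixed $n$ and $k$, it has every property that [1] establishes for Weighted Area. With a simple inclusion rule and a scheduler that defers and reorders transactions, it obtains a $(1-\varepsilon)j/n$ fraction of the benchmark on every demand, for any chosen $j\le n$. Its delay is $\binom{jk}{k}\cdot\mathrm{poly}(n,D,1/\varepsilon,\log H)$ (Theorem 10).
- We prove that this trade-off is optimal for fixed $n,D,H$ and growing $k$. The best guarantee with delay $c^k$ is a staircase in $c$, which rises to $j/n$ at $c=j^j/(j-1)^{j-1}$ (Theorem 4). For $D\ge n$, this holds among all online markets that decide on an offer when it is made. For every $D\ge1$, it holds among markets that fill blocks by ranking transactions individually.
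- We show that Weighted Area with cheapest-first inclusion guarantees at most a $1/n+e^{-\Omega(\sqrt{k/n})}$ fraction when $k\ge16n$, for every weight update rule and every finite delay (Theorem 16).

## 2 Model

We use the transactions and locks of [1]. There is an infinite set of storage keys. A *transaction* $tx\simeq(t,K)$ runs for time $t$ on one of $n\ge2$ threads, without preemption, and locks the keys in $K$ throughout. Transactions that run simultaneously must have disjoint key sets.

Blocks are produced at times $b=1,2,\dots$. We assume $0<t\le1$ and $1\le|K|\le k$. Each transaction has a *value* $\mathrm{val}(tx)\in[t,Ht]$. The *work* $t(S)$ of a set $S$ of transactions is the sum of their times. Values and gas extend to sets in the same way.

A *demand* is a finite sequence $A_1,\dots,A_T$ of finite sets of transactions, called *offers*. We make no distributional assumption. An offer in $A_b$ is valid for block $b$ only, although its user may make it again later.

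**Definition 1 (Market).** A *market* chooses at each time $b$ a block $B_b\subseteq A_b$, knowing $A_1,\dots,A_b$ and their values, and schedules the included transactions. It may be randomized. It has *delay* $L\ge1$ if, on every demand, each transaction of $B_b$ executes within $[b,b+L]$. Its *welfare* is $W=\sum_b\mathrm{val}(B_b)$.

Delay 1 corresponds to the setting of [1], in which a block finishes before the next one starts. Larger delays are our one departure from that execution model. Inclusion is then a commitment to execute by a deadline, and transactions from different blocks may be reordered.

Definition 1 permits arbitrary combinatorial auctions. Fee markets that compose a GCM with a TFM are usually more restricted.

**Definition 2 (Ranking Market).** A *ranking market* fixes a linear order on all triples $(t,K,\mathrm{val})$ before it sees $A_b$. It sorts $A_b$ in this order and includes an initial segment, whose length may depend on $A_b$.

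For example, take a GCM with Easy Gas Estimation and include offers in order of bid per unit of gas, stopping at a gas limit or a reserve price. This is a ranking market.

## 3 Fee Market Properties

We first recall the properties that the Weighted Area GCM satisfies [1].

- *Easy Gas Estimation:* the gas of a transaction does not depend on the rest of its block. It may depend on earlier blocks.
- *Storage Key-Time Monotonicity:* enlarging $t$ or $K$ does not decrease gas.
- *Set Inclusion:* adding transactions to a set does not decrease its total gas.
- *Transaction Bundling:* the concatenation $(t_1+t_2,K_1\cup K_2)$ consumes at least as much gas as $(t_1,K_1)$ and $(t_2,K_2)$ together.
- *Poly-time Computability.*

None of these says whether the right transactions are included. We add a property that does. Let $\mathrm{OPT}_D$, for $D\ge1$, be the largest value of a set of offers that can be scheduled on $n$ threads with each offer from $A_b$ executing within $[b,b+D]$. In particular, $\mathrm{OPT}_1$ is the welfare of a builder who knows all values and builds every block optimally, subject to makespan at most 1.

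**Definition 3 (Ratio).** A market has *ratio* $\rho$ against delay $D$ if $\mathbb E[W]\ge\rho\cdot\mathrm{OPT}_D$ on every demand.

A demand with a single offer shows that $\rho\le1$. To state the main result, let

$$c_1=1,\qquad c_j=\frac{j^j}{(j-1)^{j-1}}\quad(2\le j\le n),\qquad c_{n+1}=\infty .$$

**Theorem 4.** *Fix $n\ge2$, $D\ge1$, $H\ge1$, $1\le j\le n$, and $c$ with $c_j<c<c_{j+1}$. As $k\to\infty$:*

1. *The best ratio against delay $D$ of a ranking market with delay $c^k$ tends to $j/n$.*
2. *If $D\ge n$, the best ratio against delay $D$ of any market with delay $c^k$ also tends to $j/n$.*

*In both cases, the limit is approached by deterministic ranking markets whose GCM satisfies Easy Gas Estimation.*

| Base $c$ of the delay | $(1,\,4)$ | $(4,\,27/4)$ | $(27/4,\,256/27)$ | $\cdots$ | $(c_n,\,\infty)$ |
|---|---|---|---|---|---|
| Limit of the best ratio | $1/n$ | $2/n$ | $3/n$ | $\cdots$ | $1$ |

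*Table 1: The trade-off in Theorem 4.*

In particular, with delay 1 and large $k$, no ranking market guarantees noticeably more than one thread. Part 2 needs some condition on $D$, since a market that optimizes each block has ratio 1 against delay 1. We prove the positive half of the theorem in Sections 4 and 5 and the negative half in Section 6.

## 4 GCM Proposal

Fix $j\in\{1,\dots,n\}$ and $\varepsilon\in(0,1)$. The market will use $j$ threads, and the main case is $j=n$. Set

$$\delta=\frac\varepsilon7,\qquad R=\Big\lceil\frac3\delta\Big\rceil+3,\qquad \eta=\frac{\delta}{j(D+2R)+C},$$

where $C$ is a limit on the work in a block, chosen in Section 4.2.

The market maintains a *backlog*: the list of included transactions that have not yet been scheduled, oldest first. Its guiding rule is that a key set should be expensive only if the backlog holds much work that can run in its place, whatever the other threads are doing.

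### 4.1 Gas

A *context* is a set $Y$ of at most $(j-1)k$ keys. It represents the locks held by the other threads.

**Definition 5 (Height).** Let $Q=(tx_1,\dots,tx_m)$ be a list with $tx_i\simeq(t_i,K_i)$. Set $u_0(Y)=0$ for every context $Y$. For $i=1,\dots,m$, define

$$h_i=\min_{Y:\,Y\cap K_i=\varnothing}u_{i-1}(Y),\qquad u_i(Y)=\max\{h_s+t_s:\ s\le i,\ K_s\cap Y=\varnothing\},$$

where $\max\varnothing=0$. The *height* of a key set $K$ is

$$h_Q(K)=\min_{Y:\,Y\cap K=\varnothing}u_m(Y).$$

The minima range over contexts. They exist because each $u_i$ takes finitely many values. Informally, $K$ is placed on top of the queued work that could replace it, in the context least favorable to that work.

**Definition 6 (Backlog GCM).** Let $Q_b$ be the backlog just before block $b$. The *quote* of an offer $tx\simeq(t,K)$ in $A_b$ is $y(tx)=h_{Q_b}(K)$, and its gas is

$$\mathsf{gas}(tx)=\delta\, t\left(e^{\eta\, y(tx)}+\frac{|K|}{k}\right).$$

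The term $|K|/k$ only serves to make monotonicity strict. For $j=1$, the quote is the total backlog, and we recover an exponential rule like that of EIP-4844 [10].

For an example with $j=k=2$, let the backlog hold $w$ unit-time transactions on each of $\{x_1,x_2\}$, $\{x_2,x_3\}$ and $\{x_1,x_3\}$. Then $\{x_1,x_2\}$ has height $w$. The set $\{x_1,x_4\}$ has height 0, because the context $\{x_2,x_3\}$ blocks the whole backlog. Likewise, $\{x_2,x_5\}$ has height 0. No per-key weights make the first set expensive and the other two cheap.

**Lemma 7.** *The Backlog GCM satisfies Easy Gas Estimation, strict Storage Key-Time Monotonicity, strict Set Inclusion, and Transaction Bundling, the last strictly when $K_1\neq K_2$. For fixed $n$ and $k$, quotes are computable in polynomial time.*

*Proof.* The backlog $Q_b$ is determined before block $b$. Enlarging $K$ removes contexts from the minimum, so $h_{Q_b}$ is monotone. Thus $\mathsf{gas}(tx)=t\cdot p(K)$ for a positive function $p$ that increases strictly under inclusion. Monotonicity and Set Inclusion follow. Bundling is the inequality $t_1p(K_1)+t_2p(K_2)\le(t_1+t_2)p(K_1\cup K_2)$. Finally, contexts may be restricted to keys that occur in the backlog, which leaves at most $(km+1)^{(j-1)k}$ of them. ∎

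### 4.2 Inclusion

The base fee is fixed at 1 per unit of gas. An offer is *eligible* if its *surplus* $\mathrm{val}(tx)-\mathsf{gas}(tx)$ is nonnegative. We allow either of two inclusion rules. Neither examines conflicts between offers.

- **(R1) Posted price.** Let $C=nDH/\delta+1$. The builder includes any set of eligible offers that is inclusion-maximal subject to having work at most $C$.
- **(R2) Priority.** Let $C=nD+1$. Sort the eligible offers by decreasing surplus per unit of time, breaking ties by a fixed order. Include the longest initial segment of work at most $C$.

The included transactions are appended to the backlog in any order.

Rule (R1) is the tipless mechanism of Roughgarden [22], with a limit on work instead of gas. If the builder scans eligible offers in an order that ignores bids, then truthful bidding is dominant for a user with one offer. Rule (R2) gives a ranking market. It is monotone in each bid, so charging threshold bids makes it truthful for such users as well. Under both rules, when all eligible offers fit, each is included and pays exactly its posted gas.

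### 4.3 Scheduling

Call $S_1,\dots,S_r$ a *family of seeds* for $Q$ if $r\le j$, the $S_a$ are pairwise disjoint sets of at most $k$ keys, and $h_Q(S_a)\ge jR$ for all $a$. Seeds may be empty and need not be key sets of actual transactions. The next lemma turns them into a real schedule.

**Lemma 8.** *Given a family of seeds $S_1,\dots,S_r$ for $Q$, distinct transactions of $Q$ can be scheduled on $r$ threads so that each thread is busy throughout $[0,R-3]$ and finishes by time $R-2$. Moreover, every $tx_i$ on thread $a$ satisfies $h_i\ge h_Q(S_a)-jR$.*

*Proof.* Each thread holds a pointer to a position $i$ of $Q$, with key set $K_i$ and height $h_i$. The pointer of thread $a$ starts at a virtual position $m+1$, with key set $S_a$ and height $h_Q(S_a)$. We keep the key sets of the pointers pairwise disjoint.

Suppose a thread is free at a time before $R-3$. Simultaneous events are handled one at a time. Let $Y$ be the union of the key sets of the other pointers. This is a context disjoint from the key set of the thread's own pointer. If that pointer is at position $i$ and has height $h>0$, then $u_{i-1}(Y)\ge h$. Hence there is $s<i$ with

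$$K_s\cap Y=\varnothing\qquad\text{and}\qquad h_s\ge h-t_s .$$

Move the pointer to $s$. If $tx_s$ has not been started, start it. Otherwise, move again with the same $Y$.

A pointer visits distinct transactions, and each of them is started by some thread no later than the visit. Each thread starts less than $R-2$ units of work. A pointer therefore loses less than $jR$ height in total. Its height stays positive, so a move is always available. Positions decrease, so the procedure terminates. A running transaction is always at the pointer of its thread, so running transactions never conflict. ∎

**Definition 9 (Scheduler).** A *round* starts at each positive multiple $\sigma$ of $R$, just after block $\sigma$ is appended. Let $Q^\sigma$ be the backlog at that moment.

1. Choose a family of seeds for $Q^\sigma$, possibly with $r=0$, that maximizes $\sum_a e^{\eta h_{Q^\sigma}(S_a)}$. Call the maximum $\Phi_\sigma$. Run the schedule of Lemma 8 during $[\sigma,\sigma+R-2]$.
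2. During the last two time units, run the remaining transactions of $Q^\sigma$ on one thread, oldest first. Stop once the transactions completed in this step have work at least 1, or none is left.

All transactions of the round leave the backlog at time $\sigma$. Rounds continue after block $T$.

A round removes at most $jR$ units of work. Ties are broken by a fixed rule, so all validators compute the same schedule. Seeds may be restricted to keys in the backlog, so the scheduler runs in polynomial time for fixed $n$ and $k$. We call the combination of GCM, inclusion rule and scheduler the *Backlog market*.

## 5 Analysis of Our GCM

**Theorem 10.** *For all $n,k,D,H$, all $1\le j\le n$ and all $\varepsilon\in(0,1)$, the Backlog market with either inclusion rule satisfies*

$$W\ge(1-\varepsilon)\,\frac jn\,\mathrm{OPT}_D$$

*on every demand and for all choices of the builder. Its delay is*

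$$L=O\!\left(\binom{jk}{k}\cdot\frac{C+n/\varepsilon}{\varepsilon^{2}}\cdot\log\frac{2H}{\varepsilon}\right),$$

*with an absolute implied constant.*

### 5.1 Delay

Heights change slowly when transactions enter or leave the backlog.

**Lemma 11.** *If $Q'$ is obtained from $Q$ by deleting transactions of total work $w$, then $h_{Q'}(K)\le h_Q(K)\le h_{Q'}(K)+w$ for all $K$.*

*Proof.* Write $u_i=F_i(u_{i-1})$. The map $F_i$ leaves $u(Y)$ unchanged if $Y$ meets $K_i$. Otherwise it replaces $u(Y)$ by

$$\max\Big\{u(Y),\ t_i+\min_{Y'\cap K_i=\varnothing}u(Y')\Big\}.$$

This map is monotone, commutes with adding a constant, and satisfies $u\le F_i(u)\le u+t_i$. Process both lists from the left, and let $u$ and $u'$ be the resulting functions. By induction, $u'\le u\le u'+w'$, where $w'$ is the work deleted so far. Taking minima gives the claim. ∎

Next, bounded heights force a bounded backlog, however many keys there are. We use the skew Bollobás theorem of Frankl [14] and Kalai [17]:

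> Let $K_1,\dots,K_N$ have size at most $k$, and let $Y_1,\dots,Y_N$ have size at most $q$. If $K_i\cap Y_i=\varnothing$ for all $i$, and $K_s\cap Y_i\ne\varnothing$ for all $s<i$, then $N\le\binom{k+q}{k}$.

**Lemma 12.** *If $h_i+t_i\le z$ for all $i$, then $t(Q)\le\binom{jk}{k}z$.*

*Proof.* Give $tx_i$ the interval $[h_i,h_i+t_i)$, and let $Y_i$ attain the minimum that defines $h_i$. Fix a level $\theta\in[0,z)$, and suppose that the intervals of $tx_s$ and $tx_i$ both contain $\theta$, with $s<i$. If $K_s\cap Y_i=\varnothing$, then $h_i=u_{i-1}(Y_i)\ge h_s+t_s>\theta$, a contradiction. So the pairs $(K_i,Y_i)$ at level $\theta$ satisfy the skew Bollobás conditions with $q=(j-1)k$. At most $\binom{jk}{k}$ intervals contain $\theta$. Integrate over $\theta$. ∎

*Proof of the delay bound in Theorem 10.* Consider any backlog and a transaction $tx_i$ in it that was included in block $b$. The transactions before it form a sublist of $Q_b$, followed by transactions of $B_b$ of work at most $C-t_i$. Lemma 11 gives

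$$h_i+t_i\le y(tx_i)+C. \tag{1}$$

Eligibility gives $\delta e^{\eta y(tx_i)}\le H$. By Lemma 12, the work in the backlog never exceeds

$$Z=\binom{jk}{k}\left(\frac{\ln(H/\delta)}{\eta}+C\right).$$

The first round that sees a transaction starts less than $R$ time units after its inclusion. Every round that does not take it removes at least one unit of older work. It therefore finishes within $R(Z+2)$ time units. Since $C\ge nD$, we have $1/\eta=O((C+n/\varepsilon)/\varepsilon)$, and the bound follows. ∎

### 5.2 Welfare

Welfare is gas plus surplus. We compare the two parts with the benchmark separately.

**Lemma 13.** *If $S\subseteq A_b$ and $t(S)\le nD$, then*

$$\mathrm{val}(S)-\mathsf{gas}(S)\le\mathrm{val}(B_b)-\mathsf{gas}(B_b)+\delta\,\mathrm{val}(B_b).$$

*Proof.* If $B_b$ contains every eligible offer, it maximizes surplus and we are done. Otherwise $t(B_b)>C-1$.

Under (R1), we have $\mathrm{val}(S)\le nDH\le\delta\,\mathrm{val}(B_b)$, and $B_b$ has nonnegative surplus.

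Under (R2), let $\theta\ge0$ be the smallest surplus per unit of time in $B_b$. Offers outside $B_b$ have surplus at most $\theta$ per unit of time. Since $t(S\setminus B_b)\le t(B_b\setminus S)$, the surplus of $S$ is at most that of $B_b$. ∎

The key step is that the gas the market collects nearly covers a $j/n$ share of what the benchmark would have paid at the same quotes.

**Lemma 14.** *Let $O$ be a set of offers attaining $\mathrm{OPT}_D$, and let $G=\sum_b\mathsf{gas}(B_b)$. Then*

$$\mathsf{gas}(O)\le\frac nj\,e^{2\delta}\,G+3\delta\,\mathrm{OPT}_D .$$

*Proof.* By Lemma 8 and (1), every transaction on thread $a$ in step 1 of round $\sigma$ had a quote of at least $h_{Q^\sigma}(S_a)-jR-C$. The thread does at least $R-3$ units of work. Hence

$$G\ge\delta\,(R-3)\,e^{-\eta(jR+C)}\sum_\sigma\Phi_\sigma. \tag{2}$$

Fix a schedule of $O$ with delay $D$. Call $tx\in O$ *high* if $y(tx)\ge j(D+2R)$. Fix a time $\tau\ge1$, and let $\sigma$ be the least multiple of $R$ with $\sigma\ge\tau$.

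Consider a high offer $tx\simeq(t,K)$ from $A_b$ that runs at time $\tau$ in this schedule. The rounds that start after its quote and before $\sigma$ start in $[b,\tau)\subseteq[b,b+D)$. There are at most $D/R+1$ of them, so they remove at most $j(D+R)$ units of work. What remains of $Q_b$ is a sublist of $Q^\sigma$. By Lemma 11,

$$h_{Q^\sigma}(K)\ge y(tx)-j(D+R)\ge jR .$$

At most $n$ high offers run at time $\tau$, and their key sets are disjoint. Any $j$ or fewer of these sets thus form a family of seeds for $Q^\sigma$. Choosing those with the largest quotes gives

$$\sum_{tx\text{ high, running at }\tau}e^{\eta y(tx)}\le\frac nj\,e^{\eta j(D+R)}\,\Phi_\sigma .$$

Integrate over $\tau$. Each $\sigma$ accounts for an interval of length at most $R$. By (2) and the choice of $\eta$ and $R$,

$$\delta\sum_{tx\text{ high}}t(tx)\,e^{\eta y(tx)}\le\frac nj\cdot\frac R{R-3}\cdot e^{\eta(j(D+2R)+C)}\,G\le\frac nj\,e^{2\delta}\,G .$$

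Every other offer of $O$ has $e^{\eta y(tx)}\le e^\delta\le2$. Together with the terms $\delta t|K|/k$ of all offers in $O$, these contribute at most $3\delta\,t(O)\le3\delta\,\mathrm{OPT}_D$. ∎

*Proof of the welfare bound in Theorem 10.* The offers in $O\cap A_b$ execute within $[b,b+D]$, so their work is at most $nD$. Summing Lemma 13 over $b$ gives

$$\mathrm{OPT}_D-\mathsf{gas}(O)\le W-G+\delta W .$$

Add Lemma 14. Since $G\le W$, and $e^{2\delta}\le1+3\delta$ for $\delta\le1/7$, we obtain

$$(1-3\delta)\,\mathrm{OPT}_D\le(1+\delta)W+\Big(\frac nj\,e^{2\delta}-1\Big)G\le\frac nj\,(1+4\delta)\,W .$$

Finally, $(1-3\delta)/(1+4\delta)\ge1-7\delta=1-\varepsilon$. ∎

The proof applies to every run of the market, so the demand may react to past blocks. This gives a guarantee for users who wait in the mempool, against a benchmark with no limit on its delay.

**Corollary 15 (Patient Users).** *Suppose each transaction is offered in every block from its arrival until it is included, up to block $T$. Let $O$ be any set of transactions that can be scheduled on $n$ threads so that each starts no earlier than its arrival and before time $T+1$. The Backlog market with $j=n$ and $D=2$ satisfies $W\ge\frac{1-\varepsilon}{2}\,\mathrm{val}(O)$.*

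*Proof.* The members of $O$ that the market includes have value at most $W$. Any other member that starts at time $\tau$ is offered in block $\lfloor\tau\rfloor$ and finishes by $\lfloor\tau\rfloor+2$. These members have total value at most $\mathrm{OPT}_2\le W/(1-\varepsilon)$. ∎

## 6 Limits of Other Fee Markets

In this section, every offer has time 1 and value 1, so the bounds hold for all $H\ge1$. Each proof uses a random demand on which $\mathrm{OPT}_D\ge nT$ always holds. A market with ratio $\rho$ must then satisfy $\mathbb E[W]\ge\rho nT$.

### 6.1 The Weighted Area GCM

The Weighted Area GCM [1] has positive weights $w_x$ and assigns gas $t(1+\sum_{x\in K}w_x)$. Call a market *cheapest-first* if, among offers of equal time and value, it never includes one while omitting another with strictly less gas.

**Theorem 16.** *Let $\lambda=\lfloor\sqrt{k/n}\rfloor\ge4$. Consider a cheapest-first market with any finite delay $L$ that uses the Weighted Area GCM, with weights chosen arbitrarily before the offers of each block are seen. Its ratio against any $D\ge1$ is at most $1/n+e^{-\lambda/16}$.*

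*Proof.* Arrange keys in a $g\times g$ grid with $g=n\lambda$. *Cross* $i$ is the union of row $i$ and column $i$. In each block, offer $M$ copies of each of the $g$ crosses. Also offer the $n$ parts of a fresh uniformly random partition of the grid into equal parts. All these sets have at most $n\lambda^2\le k$ keys, and the partitions show that $\mathrm{OPT}_1\ge nT$.

Fix the weights of a block, and let $\mu$ be the least weight of a cross. Call a part *light* if its weight is at most $\mu$. Put $w'_x=\min(w_x/\mu,1)$. Each cross has $w'$-weight at least 1, and each key lies in at most two crosses. So the grid has $w'$-weight at least $g/2$, and a part has expected $w'$-weight $E\ge\lambda/2\ge2$. A light part has $w'$-weight at most $1\le E/2$. The Chernoff bound, which holds for sampling without replacement [16], shows that a part is light with probability at most $e^{-E/8}\le e^{-\lambda/16}$.

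Any two crosses intersect, so at most $T+L$ cross offers are included in total. A block that includes a part that is not light also includes all $M$ copies of a lightest cross. Therefore

$$\mathbb E[W]\le(T+L)(1+n/M)+nT\,e^{-\lambda/16}.$$

Divide by $nT$, let $T\to\infty$, and then let $M\to\infty$. ∎

### 6.2 Markets with Short Delay

To bound all markets, we need many groups of compatible transactions such that mixing groups allows little parallelism.

**Definition 17 (Isolated System).** Let $2\le r\le n$. An *$r$-isolated system of size $N$* consists of nonempty sets $K_{i,a}$ of at most $k$ keys, for *indices* $i\in[N]$ and *labels* $a\in[n]$, such that:

1. For each $i$, the sets $K_{i,1},\dots,K_{i,n}$ are pairwise disjoint.
2. If $K_{i_1,a_1},\dots,K_{i_r,a_r}$ are pairwise disjoint, then $i_1=\dots=i_r$.

**Lemma 18.** *Fix $2\le r\le n$ and $1<c<c_r$. For all sufficiently large $k$, there is an $r$-isolated system of size at least $c^k$.*

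The proof is in Appendix A. We use such a system to hide a compatible group among decoys.

**Lemma 19.** *Let $1\le j<n$, and suppose there is a $(j+1)$-isolated system of size $N$. If a market with delay $L$ has ratio $\rho$ against some $D\ge n$, then for every integer $M\ge2$,*

$$\rho\le\frac M{M-1}\left(\frac jn+\frac{2(L+n)M^{3n}}{N}\right).$$

*Proof.* We may assume $N\ge M^n$, since otherwise the bound exceeds 1. For each $g=1,\dots,T$, independently draw a *chain* $I^g_1\supset\dots\supset I^g_n$ with $|I^g_a|=M^{n-a}$. Here $I^g_1$ is a uniformly random subset of $[N]$ of that size, and each later set is a uniformly random subset of the previous one. In block $g+a-1$, offer $K_{i,a}$ for every $i\in I^g_a$.

The index in $I^g_n$ is offered with all $n$ labels. These offers can run together during $[g+n-1,g+n]$. Hence $\mathrm{OPT}_n\ge nT$.

Call chain $g$ *bad* if $I^g_1$ meets $I^{g'}_1$ for some $g'\ne g$ with $|g-g'|<L+n$. This has probability at most $2(L+n)M^{2n}/N$. A chain has at most $nM^n$ offers. So the expected number of offers in bad chains is at most $nT\cdot2(L+n)M^{3n}/N$.

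Call the offer $K_{i,a}$ of chain $g$ *lucky* if $a<n$ and $i\in I^g_{a+1}$. The market decides on this offer before it learns anything about the choice of $I^g_{a+1}$ within $I^g_a$. Given its decision, the offer is lucky with probability at most $1/M$. So the expected number of included lucky offers is at most $\mathbb E[W]/M$.

Call an offer *plain* if it is neither lucky nor in a bad chain. Suppose $j+1$ plain offers run simultaneously. They have the same index, by isolation. Their chains start less than $L+n$ blocks apart and are not bad, so they all belong to one chain. Their labels are then distinct, and the offer with the smallest label is lucky, a contradiction. At most $j$ plain offers run at any time, so at most $j(T+n+L)$ are included. Altogether,

$$\Big(1-\frac1M\Big)\mathbb E[W]\le j(T+n+L)+nT\cdot\frac{2(L+n)M^{3n}}N .$$

Divide by $nT$ and let $T\to\infty$. ∎

A ranking market misses the compatible group even when all of it is offered in one block.

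**Lemma 20.** *Let $1\le j<n$, and suppose there is a $(j+1)$-isolated system of size $N$. If a ranking market with delay $L$ has ratio $\rho$ against some $D\ge1$, then for every integer $M\ge2$,*

$$\rho\le\frac jn+\frac nM+\frac{2Ln^2M^6}{N}.$$

*Proof.* We may assume $N\ge nM^2$. For each block, independently draw a uniformly random sequence of $1+n(M^2-1)$ distinct indices. Offer all $n$ sets of the first index, and call them *planted*. Split the other indices, in order, into $n$ groups of size $M^2-1$. For each $i$ in group $a$, offer the *decoy* $K_{i,a}$. The planted offers show that $\mathrm{OPT}_1\ge nT$.

Sets with the same label and different indices are distinct. Otherwise one could replace the other among $j+1$ sets of its index, violating isolation. The ranking is fixed before the draw, so the planted offer with label $a$ has a uniformly random position among the $M^2$ offers with that label. Call it *early* if fewer than $M$ decoys precede it. This has probability at most $1/M$.

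Call a block *bad* if it shares an index with another block at distance less than $L$, and *good* otherwise. A block is bad with probability at most $2Ln^2M^4/N$, and it has $nM^2$ offers.

Decoys from good blocks that run simultaneously have distinct indices, so at most $j$ of them run at any time. At most $j(T+L)$ of them are included. A good block that includes a planted offer that is not early also includes at least $M$ decoys. Therefore

$$\mathbb E[W]\le j(T+L)\Big(1+\frac nM\Big)+\frac{nT}M+nT\cdot\frac{2Ln^2M^6}N .$$

Divide by $nT$, let $T\to\infty$, and use $j+1\le n$. ∎

*Proof of Theorem 4.* The binomial theorem gives $\binom{jk}{k}\le c_j^k$. For every fixed $\varepsilon$ and all large $k$, the Backlog market with rule (R2) therefore has delay at most $c^k$. It is a deterministic ranking market with ratio $(1-\varepsilon)j/n$, by Theorem 10.

For the converse, there is nothing to prove if $j=n$. Otherwise choose $c'$ with $c<c'<c_{j+1}$. For large $k$, Lemma 18 gives a $(j+1)$-isolated system of size $N\ge(c')^k$. With $L=c^k$, we have $L/N\to0$. Apply Lemma 20 for part 1 and Lemma 19 for part 2. Let $k\to\infty$, and then let $M\to\infty$. ∎

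## 7 Towards a Practical Fee Market

The factor $\binom{jk}{k}$ is large unless $k$ is small. Theorem 4 shows that its exponential growth cannot be avoided in the worst case. A protocol that wants a worst-case guarantee with short delay should therefore limit the number of contended keys that a transaction may lock.

On simpler demands, the Backlog market has a shorter delay without any change. Call a key *shared* if more than one offer uses it, and call the set of shared keys of an offer its *pattern*. If the demand has at most $P$ patterns, then $\binom{jk}{k}$ in Theorem 10 can be replaced by $Pjk$. To see this, consider the transactions with one pattern at one level in the proof of Lemma 12. The context of the last of them avoids the pattern, so it contains a different unshared key from each earlier one. There are thus at most $(j-1)k+1$ such transactions.

Several limitations remain. Our welfare does not discount for delay, and the market is allowed more delay than the benchmark in Theorem 10. The running time is polynomial only for fixed $n$ and $k$. We assume that times and key sets are known at inclusion, that values do not depend on the execution order, and that fees can be collected in advance. Deferred execution is open to attacks when resource use or payment is uncertain [3]. Finally, we do not analyze users or builders who strategize across blocks.

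## 8 Related Work

### 8.1 Transaction Fee Mechanisms

The GCM framework, its properties and the Weighted Area GCM are due to Acilan et al. [1]. Wadhwa et al. [25] extend the framework to fake transactions and uncertain accesses, and propose per-object prices with updates in the style of EIP-1559. These works study axioms and incentives, whereas we study welfare.

Angeris et al. [4] bound the regret of multidimensional fees relative to the best fixed prices. Babaioff and Nisan [6] prove that one-dimensional EIP-1559 is near-optimal for patient users, given some slack in block sizes and in the horizon. Our delay plays a similar role. Ben Eliezer and Nisan [8] consider several resources and patient users. They obtain ratio $1/2$ when each block is optimized, and a smaller constant for EIP-1559 with an optimizing builder. They also prove the bound for greedy builders quoted in the introduction.

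These models have additive resource constraints rather than locks, so the results are not formally comparable with ours. In the lock model, Corollary 15 reaches $1/2-\varepsilon$ with posted prices, any number of keys, and a builder who only has to include a maximal set.

### 8.2 Scheduling and Admission Control

Serving a compatible set of maximum weight goes back to Tassiulas and Ephremides [23]. Neely [21] combines this with admission based on queue lengths, and competes with a lookahead benchmark on arbitrary arrival sequences. His result is the closest predecessor of Theorem 10. A direct application keeps one queue per key set, so its backlog bound grows with the number of keys. Heights remove this dependence, because they also price key sets that have never been seen.

Exponential admission prices appear in Awerbuch et al. [5]. Splitting welfare into revenue and surplus is standard for posted prices [13]. Busch et al. [9] schedule adversarially generated transactions that each access at most $k$ of $m$ objects. They prove stability at rates up to $\max\{1/(4k),1/(4\lceil\sqrt m\rceil)\}$, without values or admission decisions. Kang et al. [18] implement parallelism across blocks.

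### 8.3 Extremal Set Theory

Replacing a set by another that avoids the same context is the idea behind representative families [20]. The recursion for $u_i$ has the form of the conservative update of Estan and Varghese [12].

Two cases of Lemma 18 are known. The case $r=2$ follows from the work of Gargano, Körner and Vaccaro on qualitatively independent partitions [15]. The case $r=n$ follows from the asymptotic subrank of the $W$ tensor, determined by Vrana and Christandl [24]; see also [19]. Appendix A combines the chaining idea of [15] with the hashing method of Coppersmith and Winograd [11] used in [24]. We claim neither technique as new.

## 9 Conclusion

Gas that is quoted in advance cannot measure the makespan of a block. With bounded deferral and reordering, it can nevertheless deliver almost all the welfare of a clairvoyant scheduler with shorter delay. For a fixed number of threads, many keys per transaction, and a benchmark delay of at least $n$, it achieves the best trade-off between delay and welfare available to any online market in our model.

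Two questions remain open. One is the best ratio at short delays when $k$ is small and $n$ is large. The other is whether posted gas can exceed the factor $1/2$ for patient users.

## A Proofs Omitted From Section 6

We prove Lemma 18. Write $x^a$ for part $a$ of an ordered partition $x$. Let $A=\{a_1<\dots<a_r\}$ be a set of labels. A family of ordered partitions of a common ground set is *$A$-rigid* if the following holds: whenever $x_1,\dots,x_r$ belong to it and $x_1^{a_1},\dots,x_r^{a_r}$ are pairwise disjoint, we have $x_1=\dots=x_r$.

We regard a word of $d$ partitions as one partition of $d$ disjoint copies of the ground set. Subfamilies and Cartesian products of $A$-rigid families are $A$-rigid. Our goal is a large family that is $A$-rigid for all $r$-subsets $A\subseteq[n]$ at once.

### A.1 One Set of Labels

We use Behrend's construction [7] in the following form [2]. For fixed $r\ge3$, there is a subset of $\{1,\dots,q\}$ of size $q^{1-o(1)}$ in which $e_1+\dots+e_{r-1}=(r-1)e_r$ implies $e_1=\dots=e_r$. Taking $q=\lfloor(p-1)/(r-1)\rfloor$ gives such a set of size $p^{1-o(1)}$ in $\mathbb Z_p$.

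**Lemma 21.** *Fix $r\ge2$. Let $X$ be the set of ordered partitions of $U=[rm]$ into $r$ parts of size $m$. As $m\to\infty$, the set $X$ contains an $[r]$-rigid family of size at least $c_r^{m-o(m)}$.*

*Proof.* We have $|X|=r^{rm-o(m)}$. For $r=2$, the family $X$ itself is rigid.

Let $r\ge3$ and $\beta=(r-1)^{(r-1)/(r-2)}$. The function $s^{s/(s-1)}$ increases for $s>1$, so $s^s\le\beta^{s-1}$ for $1\le s\le r-1$. Choose a prime $p$ between $2r^r\beta^m$ and $4r^r\beta^m$, and a Behrend set $E\subseteq\mathbb Z_p$.

Draw $\gamma_1,\dots,\gamma_{r-1}$ and $z_v$, for $v\in U$, independently and uniformly from $\mathbb Z_p$. With $z(K)=\sum_{v\in K}z_v$, define

$$f_a(K)=\gamma_a+z(K)\quad(a<r),\qquad f_r(K)=\frac{\gamma_1+\dots+\gamma_{r-1}+z(U\setminus K)}{r-1}.$$

Every $x\in X$ satisfies $\sum_{a<r}f_a(x^a)=(r-1)f_r(x^r)$. Say that $x$ *survives* if $f_a(x^a)\in E$ for all $a$. This happens exactly when all $f_a(x^a)$ equal one element of $E$. For each fixed $z$, the probability of this is $|E|/p^{r-1}$. In particular, the survival of $x$ is independent of $z$.

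Call $y\ne x$ a *neighbor* of $x$ if $y^a=x^a$ for some $a$. Let $S$ consist of the survivors with no surviving neighbor. This family is rigid. Indeed, suppose $x_1,\dots,x_r\in S$ and the sets $x_a^a$ are pairwise disjoint. Then $y=(x_1^1,\dots,x_r^r)$ lies in $X$ and survives. It shares a part with each $x_a$, so it equals each $x_a$.

It remains to bound $|S|$. If $x$ and a neighbor $y$ both survive, their common values agree, so

$$z(y^a)=z(x^a)\quad\text{for all }a. \tag{3}$$

Form a multigraph on $[r]$ that has, for each $v\in U$, an edge joining the labels of $v$ in $x$ and in $y$. Let its components have sizes $s_1,s_2,\dots$. The shared part is a component of size one, so all $s_i\le r-1$. The matrix of (3) is the oriented incidence matrix of the multigraph. Its rank is $d=\sum_i(s_i-1)\ge1$, so (3) has probability $p^{-d}$.

Given $x$ and the components, the label of $v$ in $y$ lies in the component of its label in $x$. This leaves at most $\prod_i s_i^{s_im}\le\beta^{dm}$ choices for $y$. There are at most $r^r$ choices of components, and $(\beta^m/p)^d\le\beta^m/p$. Given that $x$ survives, it therefore has a surviving neighbor with probability at most $r^r\beta^m/p\le1/2$. Hence

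$$\mathbb E|S|\ge\frac{|X|\,|E|}{2p^{r-1}}=\left(\frac{r^r}{\beta^{r-2}}\right)^{m-o(m)}=c_r^{m-o(m)}.\qquad∎$$

**Lemma 22.** *Fix $2\le r\le n$. Let $\Omega$ be the set of ordered partitions of $[nm]$ into $n$ parts of size $m$. For each $r$-subset $A\subseteq[n]$, the set $\Omega$ has a coloring with at most $|\Omega|/c_r^{m-o(m)}$ colors whose classes are $A$-rigid.*

*Proof.* Let $S\subseteq X$ be as in Lemma 21. Permutations of $U$ preserve rigidity and act transitively on $X$. Take $\lceil(|X|/|S|)(1+\ln|X|)\rceil$ independent random images of $S$. The expected number of uncovered members of $X$ is less than 1. So $X$ has a coloring with at most $|X|/c_r^{m-o(m)}$ rigid classes.

Color $x\in\Omega$ by two pieces of data. The first is the list of its parts with labels outside $A$, for which there are $|\Omega|/|X|$ choices. The second is the color of the partition formed by its remaining parts, after their union is identified with $[rm]$ in increasing order. The resulting classes are $A$-rigid. ∎

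### A.2 All Sets of Labels

For a collection $\mathcal A$ of $r$-subsets of $[n]$, call a coloring *$\mathcal A$-rigid* if each class is $A$-rigid for every $A\in\mathcal A$. Two colorings can be merged at almost no cost in rate.

**Lemma 23.** *Let $\Sigma$ be a family of ordered partitions with an $\mathcal A$-rigid coloring $f:\Sigma\to\mathbb Z_\kappa$ and a $\mathcal B$-rigid coloring $g:\Sigma\to\mathbb Z_\kappa$. For every $d\ge1$, the family $\Sigma^d$ has an $(\mathcal A\cup\mathcal B)$-rigid coloring with at most $\kappa^{d+1}$ colors.*

*Proof.* Give the word $(x_1,\dots,x_d)$ the color

$$\big(f(x_1),\ f(x_2)-g(x_1),\ \dots,\ f(x_d)-g(x_{d-1}),\ g(x_d)\big).$$

Take $r$ words of the same color that are not all equal. Consider the first position at which they are not all equal. Their entries there have the same $f$-color, since it is determined by the color of the word and the preceding entry, if any. For each $A\in\mathcal A$, the parts selected by $A$ therefore fail to be pairwise disjoint at this position. At the last position where the words are not all equal, their entries have the same $g$-color. This gives the same conclusion for each $A\in\mathcal B$. ∎

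*Proof of Lemma 18.* Choose $c'$ with $c<c'<c_r$. By Lemma 22, we can fix $m$ and an integer $\kappa$ with $|\Omega|/\kappa>(c')^m$ such that, for every $r$-subset $A$, the set $\Omega$ has an $\{A\}$-rigid coloring with at most $\kappa$ colors.

List the $r$-subsets as $A_1,\dots,A_s$, and let $d\ge1$. We claim that $\Omega^{d^{i-1}}$ has an $\{A_1,\dots,A_i\}$-rigid coloring with at most $\kappa^{(d+1)^{i-1}}$ colors. This holds for $i=1$. For the inductive step, color $\Omega^{d^{i-1}}$ coordinatewise for $A_{i+1}$. This uses at most $\kappa^{d^{i-1}}\le\kappa^{(d+1)^{i-1}}$ colors, and Lemma 23 merges the two colorings.

Put $\ell=d^{s-1}$. The largest class $F$ of the final coloring of $\Omega^\ell$ satisfies

$$|F|\ge\left(\frac{|\Omega|}{\kappa^{(1+1/d)^{s-1}}}\right)^{\ell}\ge(c')^{m\ell},$$

where the second inequality holds once $d$ is large enough. Fix such a $d$. The family $F$ is $A$-rigid for all $A$, and its parts have size $m\ell$.

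For $k>m\ell$, take the Cartesian power of $F$ with exponent $\lfloor(k-1)/(m\ell)\rfloor$. Its parts have size at most $k-1$. It has $N\ge(c')^{k-m\ell}$ members, which is at least $c^k$ for large $k$. Let $K_{i,a}$ be part $a$ of member $i$, together with one new key that depends only on $a$.

The sets of one index are pairwise disjoint. Any $r$ pairwise disjoint sets have distinct labels, because of the new keys. By rigidity for that set of labels, they have the same index. ∎
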